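# Exact Queueing Analysis of Two Adaptive Relays with Full Multipacket Reception and General Batch Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slotted random access network in which any number of saturated sources are assisted by two buffered relays. Each relay is served at least as fast when the other is empty. Dimitriou and Pappas obtained the stationary joint queue-length generating function for two sources, a capture channel and independent geometric arrivals. We treat full multipacket reception and i.i.d. batch arrivals with an arbitrary joint law of finite mean, under mild non-degeneracy conditions and without symmetry.

For a stable network, we express the generating function through Cauchy integrals and a pair of conformal maps. The formula holds when one relay is loaded above its saturated service rate. It also holds when both are loaded below that rate and the arrivals have finite variance. In the rest of the stability region the generating function is a limit of a time-dependent solution, which we also derive. That solution determines the law of the first time at which both relays are empty. The key step is a shift of the kernel to its saddle point, which makes the contours of the Cohen–Boxma method simple.

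## 1. Introduction

In a cooperative wireless network, relays store the packets that fail to reach the destination and retransmit them later. When the relays share a random access channel, the service of each depends on whether the other has packets. For two relays the stability region depends only on mean rates. The delay is harder to find, because it depends on the joint distribution of the queues.

### 1.1. Related work

For two symmetric users, the mean delay was computed by Sidi and Segall [13] for the collision channel and by Naware, Mergen and Tong [12] for the capture channel. Nain [11] solved the asymmetric collision model as a boundary value problem.

Dimitriou and Pappas [1] introduced the adaptive relay model and found its stability region under multipacket reception (MPR). Their Theorems 2 and 3 give the stationary generating function for two sources, capture and independent geometric arrivals. They remark that extensions are possible but do not carry them out. Their method, which follows [6], uses a kernel of degree two in each variable. This property is lost with Poisson arrivals, or when a relay can store two packets in one slot. In [2] the exact solution is also restricted to capture, and for full MPR the symmetric delay is only bounded.

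For larger jumps, the classical method is that of Cohen and Boxma [4]; see also [5] and, for a different programme, [7]. It parametrizes zeros of the kernel as $(gs,g/s)$ with $|s|=1$, and needs the two resulting contours to be simple and smooth. Without symmetry this takes additional assumptions [4, §§II.3.1–II.3.3]. For that reason the exact analysis in [3] is confined to a symmetric network. The same contours have been used to construct harmonic functions of zero-drift walks, in the symmetric case in [9], and by Hoang [8] for non-symmetric walks under hypotheses that exclude self-intersections.

### 1.2. Contribution

Theorem 1 constructs simple contours for any kernel $xy-F(x,y)$, where $F$ has nonnegative coefficients. They can be taken through any positive zero at which both partial derivatives of the kernel are positive and the second derivatives are finite.

Under the model assumptions (1), we then obtain the following.

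- Theorem 2 gives the stationary distribution in the two regimes described in the abstract, for any number of sources, full MPR and correlated, unbounded batches. One formula covers both cases that [1] treats separately. Corollary 1 gives the mean delays when variances are finite.
- Theorem 3 gives the time-dependent distribution and the first emptying time, with no stability or variance assumption. The emptying time is proposed as future work in [1]. Corollary 2 covers the remaining stationary cases by a limit.

The parametrization and the reduction to a Riemann problem come from [4], and our injectivity argument is close in spirit to [8]. The new ingredients are the shift to the saddle point, the choice of base point, and the index computation. As in [1], the conformal maps must in general be evaluated numerically.

Sections 2 and 3 describe the model and its stability. Section 4 solves the stationary problem, Section 5 treats symmetric relays, and Section 6 gives the time-dependent solution. The longer proofs are in the appendices.

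## 2. Model description and notation

There are $N$ saturated sources, two relays $R_1,R_2$ with infinite buffers, and one destination. Let $\mathbf N_n=(N_{1,n},N_{2,n})$ be the queue lengths at the start of slot $n$. The randomness in different slots is i.i.d.

If some source transmits, the relays only listen, and they store a random batch of failed packets. Let $\Lambda(x,y)$ be the probability generating function (pgf) of the batch stored in a slot. We allow any $\Lambda$, so the number of sources and the cooperation rule are arbitrary.

If all sources are silent, the stored batch is zero and each non-empty relay may deliver one packet. We use the following unconditional probabilities per slot.

| Symbol | Meaning |
|---|---|
| $a_i$ | $R_i$ delivers a packet, when both relays are non-empty |
| $m$ | both deliver a packet, when both are non-empty |
| $s_i$ | $R_i$ delivers a packet, when it is the only non-empty relay |

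The capture channel is the case $m=0$. Put $d_i=s_i-a_i$.

At the end of the slot an independent exogenous batch arrives, with joint pgf $Z(x,y)$ and means $\widehat\lambda_i$. Let $U_i$ be the total number of arrivals at $R_i$ in a slot, and let $\lambda_i=EU_i$. Throughout we assume

$$0\le m<a_i\le s_i,\qquad Z(0,0)>0,\qquad 0<\lambda_i<\infty,\qquad i=1,2. \tag{1}$$

The inequality $a_i\le s_i$ is part of the model in [1]. The inequality $m<a_i$ says that either relay can be the only successful one.

Write $\xi=x/(1-x)$ and $\eta=y/(1-y)$. The increment of $\mathbf N_n$ has generating function $Z(\Lambda+\Delta)$. Here $\Delta=0$ at the origin, while on the $x$-axis, on the $y$-axis and in the interior it equals, respectively,

$$\Delta_{10}=\frac{s_1}{\xi},\qquad \Delta_{01}=\frac{s_2}{\eta},\qquad \Delta_{11}=\frac{a_1}{\xi}+\frac{a_2}{\eta}+\frac{m}{\xi\eta}.$$

## 3. Stability conditions

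Up to interchanging the relays, the stability region of [1, Theorem 1] is

$$\lambda_1<a_1,\qquad d_2\lambda_1+a_1\lambda_2<a_1s_2. \tag{2}$$

We need the following version of its sufficiency.

**Lemma 1.** *Under (1) and (2), the law of $\mathbf N_n$ converges to a unique stationary law, which gives positive mass to the origin. If $EU_i^2<\infty$ for $i=1,2$, this law has finite means.*

*Proof.* See Appendix A. ∎

## 4. Delay analysis

### 4.1. Functional equation and preparatory results

We treat the stationary and time-dependent problems together, using a parameter $r\in(0,1]$.

- For $r=1$, assume (2), let $H$ be the stationary pgf, and set $I=0$.
- For $r<1$, let $\mathbf N_1$ have pgf $ZI$, where $I$ is any pgf, and set
$$H(x,y)=H_r(x,y)=\sum_{n\ge1}r^nE\big[x^{N_{1,n}}y^{N_{2,n}}\big].$$
The initial state $\mathbf N_0=(j,k)$ corresponds to $I=x^jy^k(\Lambda+\Delta)$, with the $\Delta$ of that state.

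Let $h=H(0,0)$. Conditioning on one slot gives

$$H=rZ\Big\{I+\Lambda H+\Delta_{10}[H(x,0)-h]+\Delta_{01}[H(0,y)-h]+\Delta_{11}[H-H(x,0)-H(0,y)+h]\Big\}. \tag{3}$$

The expression in braces is a power series with summable nonnegative coefficients. Define

$$F=rxyZ(\Lambda+\Delta_{11}),\qquad K=xy-F,$$

$$A=a_2\xi-d_1\eta+m,\qquad B=a_1\eta-d_2\xi+m,\qquad C=a_2\xi+a_1\eta+m.$$

Then (3) becomes

$$KH=rZ(1-x)(1-y)\Big\{\xi\eta I-A[H(x,0)-h]-B[H(0,y)-h]-Ch\Big\}. \tag{4}$$

It therefore suffices to find $H(x,0)$ and $H(0,y)$. The series $F$ has nonnegative coefficients, and (1) gives $F_x(0,0)>0$ and $F_y(0,0)>0$.

### 4.2. Analysis of the kernel

In this subsection $F$ is any power series with nonnegative coefficients, and $K=xy-F$. Call $p=(x_0,y_0)\in(0,\infty)^2$ *admissible* if

$$K(p)=0,\qquad K_x(p)>0,\qquad K_y(p)>0,$$

and the second derivatives of $F$ are finite at $p$.

For admissible $p$, the increasing map $(x,y)\mapsto(F_y,F_x)$ sends $[0,x_0]\times[0,y_0]$ into $[0,x_0)\times[0,y_0)$. Its iterates from the origin increase to its least fixed point:

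$$b=F_y(b,c),\qquad c=F_x(b,c). \tag{5}$$

Thus $(b,c)$ is a critical point of $K$. It does not depend on $p$, and it lies coordinatewise below every admissible point.

**Theorem 1.** *Let $p$ be admissible. There is a $2\pi$-periodic $C^2$ function $g$, with $0<|g|\le1$ and $g(0)=1$, such that*

$$x(t)=b+(x_0-b)g(t)e^{it},\qquad y(t)=c+(y_0-c)g(t)e^{-it}$$

*have the following properties.*

1. *They are regular $C^2$ Jordan curves. The first runs anticlockwise around $b$, and the second runs clockwise around $c$.*
2. *$x(-t)=\overline{x(t)}$ and $y(-t)=\overline{y(t)}$. Moreover, $\operatorname{Im}x(t)>0>\operatorname{Im}y(t)$ for $0<t<\pi$.*
3. *$K=0$ and $K_xK_y\ne0$ at every point $(x(t),y(t))$.*
4. *If $F_x(0,0)$ and $F_y(0,0)$ are positive, then $|x(t)|<x_0$ and $|y(t)|<y_0$ for $t\notin2\pi\mathbb Z$.*

*Proof.* See Appendix B. The curves can be computed from the differential equation (B.3). ∎

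**Remark 1.** Without the shift, the roots can collide. For $F=(2+7x+23y)/32$, the classical equation $g^2=F(gs,g/s)$ has the double root $g=-i/4$ at $s=i$.

A *contour through $p$* is any closed curve $(x(t),y(t))$ that starts at $p$ and has properties 1–4. Let $\Omega_1,\Omega_2$ be the interiors of its two projections.

**Lemma 2.** *Suppose $F_x(0,0),F_y(0,0)>0$, and take a contour through an admissible point. There is a unique pair of conformal maps $\gamma_1,\gamma_2$, from $\Omega_1,\Omega_2$ onto the interior and exterior of a Jordan curve $\mathcal L$, such that:*

- *$\gamma_1(b)=0$, $\gamma_2(c)=\infty$ and $\gamma_1(x_0)=1$;*
- *$\gamma_1(x(t))=\gamma_2(y(t))=:\zeta(t)$, and $\zeta$ is a regular $C^1$ parametrization of $\mathcal L$.*

*Proof.* See Appendix C, where the maps are expressed through the maxima of a free random walk. ∎

### 4.3. The boundary value problem

We return to the network. Put $r_0=\min\{1,a_1/\lambda_1,a_2/\lambda_2\}$ and consider three regimes:

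- **(I)** $r=1$, and $\lambda_i<a_i$ and $EU_i^2<\infty$ for $i=1,2$;
- **(II)** $r=1$, (2) holds, and $\lambda_2>a_2$;
- **(III)** $0<r<r_0$.

In regime (I), condition (2) holds. We take $p=(1,1)$, which is admissible because $\nabla K(1,1)=(a_1-\lambda_1,a_2-\lambda_2)$. In the other regimes we take $p$ from the next lemma.

**Lemma 3.** *In regimes (II) and (III) there is an admissible $p\in(0,1)^2$ with $A(p)>0$ and $B(p)\ne0$, and with the following properties. In (II), $B(p)<0$. In (III), if $B(p)<0$, there is an admissible $p'=(x',y')\in(0,1)^2$ with $B(p')=0$ and $b\le x'<x_0$.*

*Proof.* See Appendix D. ∎

If $Z(\cdot,0)$ has a zero in $(-1,0)$, let $x^\circ$ be the largest one and put $\omega_1(x)=1-x/x^\circ$. Otherwise put $\omega_1=1$. Define $\omega_2(y)$ in the same way from $Z(0,\cdot)$. For independent geometric or Poisson arrivals, $\omega_1=\omega_2=1$. Set

$$\widehat A=x\omega_1A,\qquad \widehat B=y\omega_2B,\qquad \widehat C=C+(\omega_1-1)A+(\omega_2-1)B.$$

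**Lemma 4.** *In each regime, a contour through $p$ can be chosen so that the six real numbers $x,y,\omega_1,\omega_2,A,B$ at $t=\pi$ are nonzero. The number $\nu$ of negative ones is at least two.*

*Along this contour, $\widehat B/\widehat A$ and $\widehat C/\widehat A$ are $C^1$ functions of $t$, and the first never vanishes. The winding number of $\widehat A/\widehat B$ is*

$$\kappa=\begin{cases}\nu&\text{in regime (III) with }B(p)>0,\\ \nu-1&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix E. ∎

Fix such a contour, and regard functions on it as functions of $\zeta\in\mathcal L$. For $z\notin\mathcal L$ define

$$\Theta(z)=\frac1{2\pi i}\oint_{\mathcal L}\log\Big(-\zeta^\kappa\frac{\widehat B}{\widehat A}\Big)\frac{d\zeta}{\zeta-z},\qquad 
\mathcal J[S](z)=\frac{e^{\Theta(z)}}{2\pi i}\oint_{\mathcal L}\frac{S\,e^{-\Theta^+}}{\widehat A}\,\frac{d\zeta}{\zeta-z}. \tag{6}$$

The logarithm is any continuous branch, which exists by Lemma 4. The symbols $\Theta^+$ and $\Theta^-$ denote the interior and exterior boundary values.

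**Theorem 2.** *Assume (1). In regimes (I) and (II), $H(x,0)=hG_1(x)$ and $H(0,y)=hG_2(y)$, where*

$$G_1(x)=\omega_1(x)\Big\{1-x\,\mathcal J[\widehat C](\gamma_1(x))\Big\},\qquad x\in\Omega_1, \tag{7}$$

$$G_2(y)=\omega_2(y)\Big\{1-y\,\gamma_2(y)^\kappa\,\mathcal J[\widehat C](\gamma_2(y))\Big\},\qquad y\in\Omega_2, \tag{8}$$

*and*

$$h=\frac{a_1-\lambda_1}{a_1G_2(1)-d_1\big(G_1(1)-1\big)}. \tag{9}$$

*The singularity of (8) at $y=c$ is removable. The functions $G_i$ continue analytically to the unit disc, continuously up to its boundary, and (4) then gives $H(x,y)$.*

*Proof.* See Appendix F. ∎

The Taylor series of $G_1$ at $b\in\Omega_1$ has nonnegative coefficients. By Tonelli's theorem it sums to $G_1(1)$ at $x=1$, and the differentiated series sums to $G_1'(1)$. The same holds for $G_2$ at $c$. Thus (7) and (8) supply these values even when $p\ne(1,1)$.

### 4.4. Performance metrics

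Let $\sigma_i=EU_i^2+\lambda_i-2\widehat\lambda_i\lambda_i$.

**Corollary 1.** *Under the hypotheses of Theorem 2, with $EU_1^2$ and $EU_2^2$ finite, the mean delay at $R_i$ is*

$$D_i=\frac{\sigma_i-2d_ihG_i'(1)}{2\lambda_i(a_i-\lambda_i)}.$$

*Proof.* Let $J_i$ be the increment of the stationary queue $N_i$. Departures have mean $\lambda_i$, are independent of the exogenous batch of the same slot, and never share a slot with relayed arrivals. Hence $EJ_i^2=\sigma_i$.

By Lemma 1, $(N_i+J_i)^2-N_i^2$ is integrable. An integrable difference of two identically distributed variables has mean zero, so

$$2(a_i-\lambda_i)EN_i+2d_ihG_i'(1)=\sigma_i. \tag{10}$$

Little's law completes the proof. ∎

## 5. The symmetrical model

Suppose the model is invariant under interchanging the relays and is in regime (I). We drop the relay indices.

Now $b=c$, and the equation for $g$ in Appendix B has real coefficients. The branch selected there is real, so $y(t)=\overline{x(t)}$. If this contour needs no adjustment in Lemma 4, then $\mathcal L$ is the unit circle, $\gamma_1$ is a Riemann map, and $\gamma_2=1/\gamma_1$.

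As in [13, 12, 2], stationarity of $N_1N_2$ gives

$$2(a-\lambda)EN_1-2ahG'(1)=E[U_1U_2]-2\widehat\lambda\lambda+mP(N_1>0,N_2>0).$$

Eliminating $G'(1)$ with (10), we obtain

$$D=\frac{a\sigma+d\big\{E[U_1U_2]-2\widehat\lambda\lambda+m\,[1+h-2hG(1)]\big\}}{2s\lambda(a-\lambda)}.$$

The term containing $m$ is absent for the capture channel. Theorem 2 evaluates it under full MPR.

## 6. Time-dependent behaviour and idle relays

In regime (III), define the linear functional

$$\ell(S)=\begin{cases}\displaystyle\oint_{\mathcal L}\frac{S\,e^{-\Theta^+}}{\widehat A}\,d\zeta,&B(p)>0,\\[3mm] S(p')-\widehat A(p')\,\mathcal J[S](\gamma_1(x')),&B(p)<0.\end{cases}$$

Here $x'\in\Omega_1$, because $\Omega_1\cap\mathbb R=(x(\pi),x_0)$ contains $[b,x_0)$. Let $T=\min\{n\ge1:\mathbf N_n=(0,0)\}$.

**Theorem 3.** *Assume (1) and $0<r<r_0$. Then $\ell(\widehat C)\ne0$ and $h=\ell(\xi\eta I)/\ell(\widehat C)$. With $S=\xi\eta I-h\widehat C$,*

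$$\begin{aligned}H_r(x,0)&=\omega_1(x)\big\{h+x\,\mathcal J[S](\gamma_1(x))\big\},&&x\in\Omega_1,\\ H_r(0,y)&=\omega_2(y)\big\{h+y\,\gamma_2(y)^\kappa\mathcal J[S](\gamma_2(y))\big\},&&y\in\Omega_2.\end{aligned} \tag{11}$$

*Moreover, with the convention $r^\infty=0$,*

$$E\,r^T=\frac{\ell(\xi\eta I)}{\ell(\widehat C+\xi\eta\Lambda)}. \tag{12}$$

*Proof.* See Appendix F. ∎

Both $H_r$ and $Er^T$ are power series in $r$. Their values on $(0,r_0)$ therefore determine the laws of all $\mathbf N_n$ and of $T$.

**Corollary 2.** *Assume (1) and (2), and suppose that neither (I) nor (II) applies. Then $r_0=1$, and the stationary pgf is $\lim_{r\uparrow1}(1-r)H_r$, with $H_r$ given by (11) and (4).*

*Proof.* In this case $\lambda_i\le a_i$ for both relays. Apply Lemma 1 and Abel's theorem. ∎

## 7. Conclusions and future work

Under (1), we have determined the time-dependent law of the two-relay network, and its stationary law throughout the region (2), for full MPR and general batches. In two situations the stationary answer is only a limit: when $\lambda_2=a_2$, and when both $\lambda_i<a_i$ but a variance is infinite. Direct formulas for these cases would be of interest. The exact delay for three or more relays is not addressed here.

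## Appendix A. Proof of Lemma 1

By (1), the origin is accessible from every state and has a self-loop.

Let $W=d_2n_1+a_1n_2$. Whenever $n_2>0$, the drift of $W$ equals $d_2\lambda_1+a_1\lambda_2-a_1s_2<0$. When $n_2=0$, its drift is bounded and $W=d_2n_1$. Whenever $n_1>0$, the drift of $n_1$ is at most $\lambda_1-a_1<0$.

Hence, for large $k$, the function $V=W^2+kn_1^2$ satisfies $\nabla V(n)\cdot\mu(n)\le-\varepsilon|n|$ for some $\varepsilon>0$, where $\mu(n)$ is the mean increment. The function $\sqrt V$ is a Euclidean norm. By dominated convergence, its drift is $\nabla V\cdot\mu/(2\sqrt V)+o(1)$ as $|n|\to\infty$. Foster's criterion gives the first assertion.

With finite second moments, the drift of $V$ is at most $-\varepsilon|n|+O(1)$. This gives finite stationary means. ∎

## Appendix B. Proof of Theorem 1

**Removing the linear terms.** Substitute $x=b+(x_0-b)u$ and $y=c+(y_0-c)v$. By (5),

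$$K=(x_0-b)(y_0-c)\big(uv-Q(u,v)\big),\qquad Q=q_{00}+\sum_{j+k\ge2}q_{jk}u^jv^k.$$

For $j+k\ge2$, the coefficient $q_{jk}$ is a positive multiple of a derivative of $F$ at $(b,c)$, so it is nonnegative. Admissibility gives $Q(1,1)=1$ and

$$\theta:=\max\{Q_u(1,1),Q_v(1,1)\}<1.$$

It follows that $\sum_{j+k\ge2}q_{jk}\le\theta$, and so $q_{00}\ge1-\theta>0$. Since $Q$ has no linear terms,

$$|Q_u|,\ |Q_v|\le\theta\max\{|u|,|v|\}\qquad(|u|,|v|\le1). \tag{B.1}$$

**Constructing the curve.** For $0<\rho<1$, Rouché's theorem shows that

$$g^2=\rho\,Q(ge^{it},ge^{-it}) \tag{B.2}$$

has two roots in $|g|<1$. Each satisfies $|g|^2\ge\rho(q_{00}-|g|^2)$, and hence $|g|^2\ge\rho q_{00}/2$.

At a root put $u=ge^{it}$, $v=ge^{-it}$, $e_1=\rho Q_u/v$ and $e_2=\rho Q_v/u$. By (B.1), $|e_1|,|e_2|\le\theta$. The $g$-derivative of the difference of the two sides of (B.2) is $g(2-e_1-e_2)\ne0$. So the roots are simple, and they form a two-sheeted covering of $(0,1)\times(\mathbb R/2\pi\mathbb Z)$.

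As $\rho\to0$ the roots are $\pm\sqrt{\rho q_{00}}\,(1+o(1))$, uniformly in $t$. The covering is therefore trivial. Let $g_\rho$ be the branch with the plus sign. It has winding number zero, satisfies $g_\rho(-t)=\overline{g_\rho(t)}$, and is positive at $t=0$ and $t=\pi$. These facts hold for small $\rho$ and persist by continuity.

Differentiating $uv=\rho Q$ and $u/v=e^{2it}$ in $t$ gives

$$u'=2iu\,\frac{1-e_2}{2-e_1-e_2},\qquad v'=-2iv\,\frac{1-e_1}{2-e_1-e_2}. \tag{B.3}$$

The functions $g_\rho$ are thus uniformly Lipschitz. Along a sequence $\rho\uparrow1$ they converge uniformly to a nonvanishing $g$ with the same winding, symmetry and positivity properties.

The limit satisfies (B.2) and the integrated form of (B.3) with $\rho=1$. Since $Q$ is $C^2$ on the closed bidisc, $g$ is $C^2$. By (B.1), the function $g\mapsto g^2-Q(g,g)$ is strictly increasing on $[0,1]$. It vanishes at $1$, so $g(0)=1$.

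**Simplicity.** Suppose $u(t)=u(t')$. Then $|v(t)|=|v(t')|=|u(t)|$. Applying (B.1) along the segment from $v(t)$ to $v(t')$ gives

$$|u(t)|\,|v(t)-v(t')|=|Q(u(t),v(t))-Q(u(t),v(t'))|\le\theta\,|u(t)|\,|v(t)-v(t')|.$$

Hence $v(t)=v(t')$, and so $e^{2it}=e^{2it'}$.

If $t'\equiv t+\pi\pmod{2\pi}$, uniqueness for the locally Lipschitz autonomous system (B.3) would make $u$ periodic with period $\pi$. This contradicts $u(\pi)<0<u(0)$. Thus $u$ is injective on the circle, and the same argument applies to $v$. Their derivatives are nonzero by (B.3), and their winding numbers about $0$ are $1$ and $-1$. This proves property 1.

By symmetry and injectivity, $u$ and $v$ are real only at $t=0,\pi$. Since $u'(0)/i>0>v'(0)/i$, property 2 follows. Property 3 follows from $|Q_u|<|v|$ and $|Q_v|<|u|$.

Under the hypothesis of property 4, (5) gives $b,c>0$. The disc $|x-b|\le x_0-b$ then meets the circle $|x|=x_0$ only at $x_0$, and similarly for $y$. This proves property 4. ∎

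## Appendix C. Construction of the conformal mappings

We prove Lemma 2. A related link between gluing maps and harmonic functions appears in [10].

Replacing $F$ by $F(x_0x,y_0y)/(x_0y_0)$, we may assume $p=(1,1)$. Then $F/(xy)$ generates the step $(X_1,X_2)$ of a random walk, with $X_i\ge-1$, negative means and finite variances.

Start this walk at the origin. Let $M_i$ be the all-time maximum of its $i$th coordinate, and let $M(x,y)$ be the joint pgf of $(M_1,M_2)$. The maximum of a walk with negative mean and finite variance has finite mean [15]. So $P=FM$ is $C^1$ on the closed bidisc.

With an independent step, $(M_1,M_2)$ has the same law as $((M_1+X_1)^+,(M_2+X_2)^+)$. In terms of generating functions,

$$KM=(x-1)P(0,y)+(y-1)P(x,0)+(x-1)(y-1)P(0,0). \tag{C.1}$$

Differentiation at $(1,1)$ gives $P(1,0)=K_y(1,1)>0$ and $P(0,1)=K_x(1,1)>0$. Define

$$w_1(x)=\frac{P(x,0)}{1-x},\qquad w_2(y)=P(0,0)-\frac{P(0,y)}{1-y}.$$

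By (C.1), $w_1(x(t))=w_2(y(t))$ for $t\notin2\pi\mathbb Z$.

Glue $\overline\Omega_1\setminus\{1\}$ to $\overline\Omega_2\setminus\{1\}$ by identifying $x(t)$ with $y(t)$. Near each identified point, $K=0$ defines a biholomorphic change between $x$ and $y$, by properties 3 and 4. By property 1, the two domains lie on opposite sides of the seam. The result is a connected Riemann surface $\Sigma$. By Morera's theorem, $w_1$ and $w_2$ define a holomorphic map $w:\Sigma\to\mathbb C$.

The map $w$ tends to infinity at the deleted point. It is therefore proper and has a finite positive degree. To compute the degree, remove the sets $|x-1|<|x(\varepsilon)-1|$ and $|y-1|<|y(\varepsilon)-1|$. For small $\varepsilon$, the boundary of the remainder consists of two circular arcs, each of angle $\pi+o(1)$. On these arcs,

$$w=\frac{P(1,0)+o(1)}{1-x}\qquad\text{and}\qquad w=-\frac{P(0,1)+o(1)}{1-y},$$

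respectively. The total change of $\arg w$ has absolute value at most $2\pi+o(1)$. By the argument principle the degree is one, so $w$ is biholomorphic.

Now set

$$\gamma_j=\frac{w_j-w_1(b)}{w_j-w_2(c)},\qquad j=1,2.$$

These maps have the required images and normalization. For $t\notin2\pi\mathbb Z$, the function $\zeta$ is $C^1$ with $\zeta'\ne0$, because $w$ is biholomorphic. The same holds at $t=0$, because $1/w_1=(1-x)/P(x,0)$ is $C^1$ with nonzero derivative at $x=1$.

Two such pairs differ by a homeomorphism of the sphere that is conformal off a $C^1$ curve. By Morera's theorem it is a Möbius map. It fixes $0$, $1$ and $\infty$, so it is the identity. ∎

## Appendix D. Proof of Lemma 3

Let $\phi=F/(xy)=rZ(\Lambda+\Delta_{11})$. This function is $C^1$ on $(0,1]^2$. Its expansion has nonnegative coefficients and contains positive multiples of $1/x$ and $1/y$. So it is strictly convex in $(\log x,\log y)$ and tends to infinity at the axes. A point of $(0,1)^2$ is admissible exactly when $\phi=1$, $\phi_x<0$ and $\phi_y<0$.

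**A sign implication.** At a point of $(0,1)^2$ where $\phi=1$, we claim that

$$A\le0\ \Longrightarrow\ \phi_x<0. \tag{D.1}$$

Indeed, $A\le0$ means $\Delta_{11}\le\Delta_{10}$, and $\Delta_{10}\le1/x-1$. Since $\Lambda\le1$, this gives $rZ\ge x$. Therefore

$$x\phi_x=\frac{xZ_x}{Z}+rxZ\Lambda_x-\frac{rZ}{x}\Big(a_1+\frac m\eta\Big)\le r\lambda_1-a_1<0.$$

In regime (III), the same argument shows that $B\le0$ implies $\phi_y<0$.

**An arc of admissible points.** In both regimes, $\phi(1,y)<1$ for $y<1$ close to $1$. The set $\mathcal O=\{\phi\le1\}\subset(0,1]^2$ is compact, and convex in logarithmic coordinates. Let $x_*<1$ be its smallest abscissa.

By convexity, every vertical section with $x\in(x_*,1]$ contains a point where $\phi<1$. Its lowest point $(x,Y(x))$ therefore satisfies $Y(x)<1$, $\phi=1$ and $\phi_y<0$. The function $\log Y$ is convex in $\log x$, and $Y'$ has the sign of $\phi_x$.

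Let $y_*=Y(x_*+)$. Minimality of $x_*$ forces $y_*=1$ or $\phi_y(x_*,y_*)=0$. In either case $\phi_x(x_*,y_*)<0$:

- if $y_*=1$, use $\phi(1,1)\le1$ and strict convexity;
- if $\phi_y(x_*,y_*)=0$, use convexity and the existence of a point further right with $\phi<1$.

Hence $\{Y'<0\}$ is a non-empty interval $(x_*,x^*)$. The graph of $Y$ over this interval consists of admissible points, and $B$ strictly decreases along it.

**Choice of $p$ and $p'$.** If $x^*=1$, then $A\to+\infty$ at the right end of the arc. Otherwise $\phi_x=0$ there, and $A>0$ by (D.1). So we can choose $p$ near the right end with $A(p)>0$ and $B(p)\ne0$.

In regime (II), equation (4) at $p$ reads

$$A[H(x_0,0)-h]+B[H(0,y_0)-h]+Ch=0.$$

Both brackets are nonnegative and $Ch>0$. Thus $B(p)<0$.

In regime (III), $B>0$ near the left end of the arc. If $y_*=1$, this holds because $B\to+\infty$. Otherwise it follows from $\phi_y(x_*,y_*)=0$ and the counterpart of (D.1). So if $B(p)<0$, then $B$ vanishes at a point $p'$ of the arc to the left of $p$. Since $p'$ is admissible, $x'\ge b$. ∎

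## Appendix E. Proof of Lemma 4

**Adjusting the contour.** Start from the contour of Theorem 1, and let $q=(x_1,y_1)=(x(\pi),y(\pi))$. Near $q$, the equation $K=0$ defines $y$ as a conformal function of $x$ that is real on the real axis. By property 2, its derivative there is negative.

Along this real branch, each of $x,y,\omega_1,\omega_2,A,B$ is strictly monotone or identically $1$. So all six are nonzero at nearby points other than $q$.

If one of them vanishes at $q$, add to $x(t)$ a small smooth real bump that is even about $\pi$, nonzero at $\pi$ and supported near $\pi$. Recover $y(t)$ from $K=0$. Properties 1–4 are preserved. We keep the notation $q$ for the new point.

**The winding number.** For $0<t<\pi$, property 2 gives $\operatorname{Im}\xi>0>\operatorname{Im}\eta$. Since $d_i\ge0$, the values of $x$ and $A$ lie in the upper half-plane, and those of $y$ and $B$ lie in the lower half-plane. The same holds for $\omega_1$ and $\omega_2$, respectively, unless they are identically $1$. Using principal arguments for the six factors, we get

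$$\arg\widehat A-\arg\widehat B\to\nu\pi\qquad(t\uparrow\pi).$$

In regimes (II) and (III), the limit as $t\downarrow0$ is $0$ if $B(p)>0$, and $\pi$ if $B(p)<0$.

In regime (I), the functions $t\xi$ and $t\eta$ are $C^1$ near $t=0$, because the contour is regular and $C^2$. Their values at $0$ lie on the positive and negative imaginary axes, respectively. The same is true of $tA$ and $tB$. So both ratios in the lemma extend to $C^1$ functions, $\widehat B/\widehat A$ is nonzero at $t=0$, and the limit of the argument difference is $\pi$.

By conjugation symmetry, the other half of the contour contributes the same change of argument. This gives the formula for $\kappa$.

**The bound $\nu\ge2$.** We show that one of $x_1$, $B(q)$ and $\omega_2(y_1)$ is negative. The same argument with the coordinates interchanged applies to $y_1$, $A(q)$ and $\omega_1(x_1)$.

Suppose $x_1>0$. The function $\phi=F/(xy)$ is convex in logarithmic coordinates and has negative partial derivatives at $p$. So $\phi>1$ on $(0,x_0)\times(0,y_0)$, which forces $y_1<0$. For $0\le x\le x_1$,

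$$F_x(x,y_1)\ge-\frac{|y_1|}{y_0}F_x(p)>y_1.$$

Thus $K_x(x,y_1)<0$ on this interval, and $K(0,y_1)>K(q)=0$. Equivalently,

$$F(0,y_1)=rZ(0,y_1)(1-y_1)\big(a_1\eta(y_1)+m\big)<0.$$

If the last factor is negative, then $B(q)<0$. Otherwise $Z(0,y_1)<0$. Then $Z(0,\cdot)$ has a zero in $(y_1,0)$, and so $\omega_2(y_1)<0$. ∎

## Appendix F. Proofs of Theorems 2 and 3

We use the Plemelj theorem [14]: on a regular $C^1$ Jordan curve, the Cauchy integral of a Hölder density extends continuously from either side, and its two boundary values are Hölder and differ by the density.

**Solving the Riemann problem.** By (3), $H$ vanishes wherever $Z$ does. We can therefore write

$$H(x,0)=\omega_1(x)\big(h+xf_1(x)\big),\qquad H(0,y)=\omega_2(y)\big(h+yf_2(y)\big),$$

where $f_1,f_2$ are holomorphic in the unit disc and continuous on its closure.

On the contour $F=xy\ne0$, so $Z\ne0$. Equation (4) gives

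$$\widehat Af_1+\widehat Bf_2=S,\qquad S=\xi\eta I-h\widehat C. \tag{F.1}$$

In regime (I), this holds at $t=0$ by continuity after division by $\widehat A$. Since $e^{\Theta^+-\Theta^-}=-\zeta^\kappa\widehat B/\widehat A$, we obtain

$$f_1e^{-\Theta^+}-\zeta^{-\kappa}f_2e^{-\Theta^-}=\frac{Se^{-\Theta^+}}{\widehat A}\qquad\text{on }\mathcal L. \tag{F.2}$$

Through $\gamma_1^{-1}$, the first term extends holomorphically inside $\mathcal L$. Through $\gamma_2^{-1}$, the second extends holomorphically outside, where it is $O(z^{-\kappa})$. Because $\kappa\ge1$, Cauchy's formula yields

$$f_1=\mathcal J[S]\circ\gamma_1,\qquad f_2=\gamma_2^{\kappa}\cdot\big(\mathcal J[S]\circ\gamma_2\big).$$

This proves (11). Taking $I=0$ proves (7) and (8). The continuation statements hold because $hG_1$ and $hG_2$ are the power series $H(x,0)$ and $H(0,y)$.

**The constant for $r=1$.** The stationary increment of the first queue has mean zero. Thus

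$$\lambda_1=a_1\big(1-H(0,1)\big)+d_1\big(H(1,0)-h\big).$$

This is (9), and its denominator equals $(a_1-\lambda_1)/h>0$. Theorem 2 is proved.

**The constant for $r<1$.** If $B(p)>0$, then $\kappa\ge2$, and integrating (F.2) over $\mathcal L$ gives $\ell(S)=0$. If $B(p)<0$, then (F.1) also holds at $p'$, where $\widehat B=0$. This again gives $\ell(S)=0$. Hence, for every pgf $I$,

$$h\,\ell(\widehat C)=\ell(\xi\eta I).$$

Suppose $\ell(\widehat C)=0$. The functional $\ell$ does not depend on $I$. Taking monomials for $I$ shows that $\ell(\xi\eta R)=0$ for every polynomial $R(x,y)$.

Put $\psi=\xi\eta e^{-\Theta^+}/\widehat A$. When $B(p)<0$, multiply $\psi$ by $(x-x')/(\zeta-\gamma_1(x'))$ and use polynomials $R$ divisible by $x-x'$. In both cases $\psi$ is Hölder and nowhere zero on $\mathcal L$, and

$$\oint_{\mathcal L}\psi\,x^j\,d\zeta=\oint_{\mathcal L}\psi\,y^j\,d\zeta=0\qquad(j\ge0).$$

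By Mergelyan's theorem, a function holomorphic in a Jordan domain and continuous on its closure is a uniform limit of polynomials. Applying this to $\gamma_1^n$ and $\gamma_2^{-n}$ for $n\ge0$ gives

$$\oint_{\mathcal L}\psi\,\zeta^n\,d\zeta=0\qquad(n\in\mathbb Z).$$

The Cauchy integral of $\psi$ then vanishes near $0$ and near $\infty$, and hence on both sides of $\mathcal L$. The Plemelj theorem gives $\psi=0$, a contradiction. So $\ell(\widehat C)\ne0$, and the formula for $h$ follows.

**The emptying time.** Let $h_0$ be the value of $h$ for $\mathbf N_0=(0,0)$, that is, for $I=\Lambda$. The strong Markov property at $T$ gives $h=(1+h_0)\,Er^T$. Substituting the formulas for $h$ and $h_0$ gives (12). ∎
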